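# The Memory Threshold for Quantum Inference on Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum rejection sampling conditions a Bayesian network on evidence $e$ with $O(P(e)^{-1/2})$ evaluations of the network, against $O(P(e)^{-1})$ classically. It evaluates the network reversibly, which takes extra memory. We prove that this memory is necessary. Let the variables have $b$ bits, let the conditional tables be black boxes, and let $\rho$ be the reversible pebbling number of the graph. About $\rho b$ qubits suffice for the speedup. With memory at most $(\rho-2)b/5$, every quantum algorithm, even one that measures and erases freely, needs $\Omega(P(e)^{-1})$ queries. This holds for every graph with one source and one sink, when the number of nodes $n$ and $1/P(e)$ are at most $2^{b/1000}$. On a Markov chain, memory $o(b\log n)$ forces $\Omega(n/P(e))$ queries, which classical sampling matches with $O(b)$ bits. Unlimited classical memory lowers the qubit requirement by at most a factor $O(\log(1/P(e)))$.

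## I. Introduction

How much must a machine remember in order to reason quickly? An agent that samples a Bayesian network classically can remember very little. It generates the variables in causal order and forgets each one once its children are known. Its difficulty is time, since conditioning on evidence $e$ takes about $1/P(e)$ attempts.

Low, Yoder and Chuang [1] reduced the number of attempts to $O(P(e)^{-1/2})$ by applying amplitude amplification [2] to a q-sample of the network. Their circuit has a register for every node and forgets nothing. They asked whether a distribution could instead be held in a pure state on which every stochastic update acts unitarily, hoping to carry the speedup over to Markov chain algorithms. Taken literally this is impossible, because a unitary cannot merge two states. The goal behind the question is harder to dismiss. Might some encoding, perhaps aided by measurements, give the quantum speedup with the classical amount of memory?

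The standard way to save memory in a coherent computation is Bennett's reversible pebble game [3,4], which also serves as a cost model for Grover search [5]. Measurements allow some of its qubits to be traded for classical bits [6]. Frank and Ammer [7] proved an oracle lower bound on the space of classical reversible simulation, and Zhandry [8] proved a black-box lower bound on removing measurements from quantum circuits. Neither bound constrains an algorithm that may erase. Recent work shows that quantum speedups can require memory, for collision problems and for functions designed for the purpose [9–11]. Those results do not concern amplitude amplification. Its speedup is known to vanish when the oracle is faulty [12], but our oracle has no faults.

In this paper, we determine the memory needed for the square-root speedup, up to a constant factor and graph by graph. It is the width of a variable times the reversible pebbling number. Below this threshold a quantum algorithm may still be able to evaluate the network, but it cannot do so coherently. We show that it can then be simulated by a classical algorithm that inspects the outcomes of individual runs. The bounds are for wide variables with black-box tables, and make no claim about the explicit binary tables of [1].

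Section II defines the problem and Section III reviews the upper bound. Section IV introduces the hard networks. Section V shows that they cannot be evaluated coherently in small memory, and Section VI turns this into a classical simulation. The main result, Theorem 4, follows in Section VII. Section VIII lists open questions.

## II. Bayesian Networks and Memory

Let $G$ be a directed acyclic graph with $n$ nodes, one source and one sink $z$. Write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$. Each node carries a $b$-bit variable $X_v=h_v(X_{\mathrm{pa}(v)},\xi_v)$, where the seeds $\xi_v$ are independent uniform $b$-bit strings. The tables $h_v$ are accessed by the query

$$O|v,y,\xi,c\rangle=|v,y,\xi,c\oplus h_v(y,\xi)\rangle .$$

The register $y$ has as many slots as the maximum indegree, and unused slots are ignored.

In the *inference problem* we are given $G$, evidence $e$ fixing some bits of the variables, a bound $p\le P(e)$, and a query variable. We must sample from the posterior of that variable to within total variation distance $1/10$.

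**Definition 1.** An algorithm with *memory $s$* has a register $\mathcal M$ of $s$ qubits, which includes the query registers. It alternates $T$ queries with arbitrary channels on $\mathcal M$, and then measures $\mathcal M$. An algorithm with *$s$ qubits and free classical memory* may also keep an unlimited record of measurement outcomes and choose its operations according to that record. In both models the operations may depend on the step number and on random choices made in advance, at no charge.

Thus memory $s$ counts bits and qubits together. Put $D=2^s$, and note that $s\ge b$.

For lower bounds we fix the random choices and purify. The initial state $\psi_0\in\mathcal M$ is pure, and

$$\psi_\tau=V_\tau O\,\psi_{\tau-1},$$

where the isometry $V_\tau$ acts on $\mathcal M$ and emits a fresh environment register. In the first model, emitted registers are never touched again. In the second, we refine every measurement to one Kraus operator per outcome, and $V_\tau$ is controlled by the computational basis state of the earlier environment.

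## III. Pebbling and Amplitude Amplification

In the reversible pebble game, a pebble may be placed on or removed from a node whenever all its parents carry pebbles. The *reversible pebbling number* $\rho$ is the least number of pebbles with which one can reach $z$ from the empty graph. A path with $n$ nodes has $\rho=\lceil\log_2(n+1)\rceil$, attained in $O(n^{\log_23})$ moves [3,4]. The following upper bound combines [1–3].

**Theorem 1.** *If $z$ can be reached with $\rho$ pebbles in $L$ moves, then inference is possible with memory $(\rho+1)b+O(\log(n/p))$ and $O(L/\sqrt p)$ queries.*

*Proof.* In advance, draw the seeds for $J$ independent runs of the network, where $J$ is a power of two between $24/p$ and $48/p$. Build these seeds into the gates. By the Chernoff bound, at least a fraction $p/2$ of the runs agree with $e$, except with probability $1/20$.

Given the index $|r\rangle$ of a run, follow the pebbling with one register per pebble and one for the current seed. Each move is one query. Every node is visited, and on its first visit we increment a counter if it violates $e$. Flip the phase if the counter is zero, and undo the computation.

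With $O(p^{-1/2})$ such reflections, amplitude amplification finds an agreeing run with probability at least $19/20$. Its choice depends only on which runs agree, so the chosen run is distributed according to the posterior. One further pass evaluates the query variable. ∎

## IV. Locked Networks

Write $b=k+\ell$, $M=2^k$ and $N=2^\ell$. We regard the value of a variable as a pair $(r,x)$, with a $k$-bit *index* and an $\ell$-bit *label*.

**Definition 2.** A *locked network* is specified by labels $x_{r,v}$. The source $v$ reads $r$ from the first $k$ bits of its seed and returns $(r,x_{r,v})$. Any other node $v$ returns $(r,x_{r,v})$ when each parent $u$ has the value $(r,x_{r,u})$. On all other arguments, the tables agree with fixed background tables, for instance zero. The sink labels $a_r=x_{r,z}$ are the *outcomes*.

The index of a query is read from the seed if the node is the source, and from the first parent otherwise. Let $Q_{r,v}$ project onto queries to node $v$ with index $r$. Let $\Pi_{r,v}\le Q_{r,v}$ project onto those in which all parent values are correct. If $B$ is the oracle of the background tables, then

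$$O=B+\sum_{r,v}\Delta_{r,v},\qquad \Delta_{r,v}=(O-B)\Pi_{r,v}.$$

Three properties are immediate.

1. $\Delta_{r,v}$ is Hermitian and has norm at most 2. It depends only on the labels $x_{r,u}$ with $u\in\{v\}\cup\mathrm{pa}(v)$.
2. The sum of $B$ and any subset of the $\Delta_{r,v}$ is unitary, since it is again an oracle.
3. Different values of the parent labels give mutually orthogonal projectors $\Pi_{r,v}$.

Fix a nonempty set $W$ of nodes that is closed under taking children. Let $\rho_W$ be the reversible pebbling number of the subgraph it induces. One may think of $W$ as the whole graph; smaller sets are used only for Markov chains.

Labels outside $W$ are fixed. The blocks $\omega_r=(x_{r,v})_{v\in W\setminus\{z\}}$ are independent and uniform, and $E_r$ denotes averaging over $\omega_r$. Throughout, $\ell$ exceeds a sufficiently large absolute constant, and

$$Z=N^{1/300},\qquad \eta=144Z^8N^{-1/16},\qquad \lambda=\lceil\log_2T\rceil+2 .$$

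**Definition 3.** An algorithm with $T\ge1$ queries is *starved* on $W$ if either

- (a) it has memory $s\le(\rho_W-2)\ell/4$, and $T,n,M\le Z$; or
- (b) it has $s\le(\rho_W-1)\ell/(4\lambda)$ qubits and free classical memory, and $T,n,M\le2^{\sqrt\ell/8}$.

In both cases $T,n,M\le Z$ and $\rho_W\ge3$.

## V. Loss of Coherence

We will show that the state of a starved algorithm, averaged as a vector over $\omega_r$, hardly depends on $a_r$. In this section we fix $r$, all outcomes and all other blocks, and drop $r$ from the notation. Parents and pebblings refer to the subgraph on $W$.

### A. Histories

Write $O=\Delta_\circ+\sum_{v\in W}\Delta_v$, where $\circ$ is a blank symbol. Because $W$ is closed under children, $\Delta_\circ$ depends on neither $\omega_r$ nor $a_r$. Expanding every query gives

$$\psi_T=\sum_w\psi(w),\qquad \psi(w)=V_T\Delta_{w_T}\cdots V_1\Delta_{w_1}\psi_0 ,$$

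a sum over *histories* $w\in(W\cup\{\circ\})^T$. Let $\phi$ be the final state of the same algorithm on any one fixed oracle. For a function $H$ of histories, define

$$\Lambda(H)=E_r\sum_wH(w)\,\langle\phi|\psi(w)\rangle .$$

We identify sets of histories with their indicator functions.

A *box* is a product set of histories in which each position either is *pinned* to a single node, or ranges over a set containing $\circ$. A nonempty intersection of boxes is a box. Summing over a box replaces each query by an operator $\Delta_v$ at a pin, and by a unitary elsewhere.

For $u\in W\setminus\{z\}$ and $0\le\tau\le T$, consider only those letters of a history that lie in $\{u\}\cup\mathrm{ch}(u)$. Define two Boolean variables:

- $f_u(\tau)=1$ if the first such letter after position $\tau$ exists and is a child of $u$.
- $g_u(\tau)=1$ if the last such letter at or before position $\tau$ exists and is a child of $u$.

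In either case the label of $u$ is used without being computed first, as time runs forward or backward from $\tau$. Reading pebbles from queries in this way is a classical idea [7,13]. The difficulty here is that histories interfere and are exponentially numerous, so they cannot be bounded one at a time.

Specifying the position and identity of the child writes each variable as a sum of at most $Tn$ boxes with one pin. A box *forces* the variable if it is contained in one of these.

### B. Guessing Labels

**Lemma 1.** *Apply to a fixed vector $\chi$ a sequence of operators. Suppose that $t$ of them have the form $\Delta_v$ with $v\in W$, and that the rest are contractions. Let $A\subseteq W\setminus\{z\}$. Suppose that for each $u\in A$, some operator is $\Delta_v$ with $v\in\mathrm{ch}(u)$, and no earlier operator depends on $x_u$. Then the result has mean squared norm at most $4^tN^{-|A|}\|\chi\|^2$.*

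*Proof.* Consider an operator $\Delta_v$ that plays this role for exactly the nodes in $A'\subseteq A$. The incoming vector $\zeta$ does not depend on their labels. Averaging over those labels and using property 3 gives

$$\mathbb E\|\Delta_v\zeta\|^2\le4\,\mathbb E\|\Pi_v\zeta\|^2\le4N^{-|A'|}\|\zeta\|^2 .$$

So this operator multiplies the mean squared norm by at most $4N^{-|A'|}$. Contractions do not increase it. ∎

**Lemma 2.** *Let $\mathcal B$ be a box with $t$ pins.*

*(i) If $\mathcal B$ forces $f_u(\tau)$ for all $u\in A$, then $|\Lambda(\mathcal B)|\le2^tD^{1/2}N^{-|A|/2}$. For $\tau=0$ the factor $D^{1/2}$ can be omitted.*

*(ii) If $\mathcal B$ forces $g_u(\tau)$ for all $u\in A$, and there is no free classical memory, then $|\Lambda(\mathcal B)|\le2^tD\,N^{-|A|/2}$.*

*Proof.* Write the evolution summed over the box as $FC\psi_0$. Here $C$ comprises the first $\tau$ steps and has $t_1$ pins, and $F$ comprises the rest and has $t_2$ pins. Similarly write $\phi=F'\phi_\tau$, with $F'$ an isometry. Put $\zeta=C\psi_0$, so that $\|\zeta\|\le2^{t_1}$.

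(i) Decompose $\zeta$ and $\phi_\tau$ into vectors $\zeta_m,\phi_m\in\mathcal M$ according to the basis state $m$ of the environment at time $\tau$. In both models $F$ and $F'$ preserve $m$. Let $F_m$ be the action of $F$ given $m$. Applying Lemma 1 to each of the $D$ basis vectors of $\mathcal M$ gives

$$E_r\|F_m\|^2\le D\,4^{t_2}N^{-|A|}.$$

By Cauchy–Schwarz,

$$|\Lambda(\mathcal B)|\le E_r\sum_m\|\phi_m\|\,\|F_m\|\,\|\zeta_m\|\le2^{t_1}\Big(\sum_m\|\phi_m\|^2E_r\|F_m\|^2\Big)^{1/2},$$

which gives the claim. For $\tau=0$, apply Lemma 1 directly to $\psi_0$.

(ii) Now $Y=F'^\dagger F$ acts on $\mathcal M$ alone, and $\sum_{i,j}|Y_{ji}|^2\le4^{t_2}D$. Set $\chi_{ij}=(|i\rangle\langle j|\otimes I)\phi_\tau$. These vectors are fixed and satisfy $\sum_{i,j}\|\chi_{ij}\|^2=D$. We have

$$\Lambda(\mathcal B)=E_r\sum_{i,j}Y_{ji}\,\langle C^\dagger\chi_{ij}|\psi_0\rangle .$$

The operator $C^\dagger$ applies the queries in reverse order, interleaved with the contractions $V_\sigma^\dagger$. Lemma 1 therefore gives

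$$E_r\|C^\dagger\chi_{ij}\|^2\le4^{t_1}N^{-|A|}\|\chi_{ij}\|^2 .$$

Cauchy–Schwarz completes the proof. ∎

Part (ii) is what handles erasure. The algorithm itself cannot be run backward, but its overlap with a fixed run can.

**Lemma 3.** *Consider $J$ of the variables $f_u(\tau),g_u(\tau)$. Suppose that every box with $t$ pins that forces $j$ of them satisfies $|\Lambda|\le2^t\Gamma\delta^j$, where $4JTn\delta\le1/2$. Let $H:\{0,1\}^J\to[-1,1]$ vanish on inputs with fewer than $K$ ones. Then for every box $\mathcal B$ with $t$ pins,*

$$|\Lambda(\mathcal B\cdot H)|\le2^{t+1}\,\Gamma\,(4JTn\delta)^K .$$

*Proof.* Expand $H$ as a multilinear polynomial. By Möbius inversion, the coefficients of degree $j$ vanish for $j<K$ and otherwise have size at most $2^j$. There are at most $J^j$ monomials of degree $j$. Each one, multiplied by $\mathcal B$, is a sum of at most $(Tn)^j$ boxes that force its variables and have at most $t+j$ pins. The total is at most $2^t\Gamma\sum_{j\ge K}(4JTn\delta)^j$. ∎

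### C. The Pebbles of a History

**Theorem 2.** *Suppose that an algorithm is starved on $W$, and that the outcome vectors $a,a'$ differ only at $r$. For every $\tau\le T$ and all values of the other blocks,*

$$\big\|E_r(\psi^a_\tau-\psi^{a'}_\tau)\big\|^2\le4\eta .$$

*Proof.* A truncation of a starved algorithm is starved, so we may take $\tau=T$. Let $\mathcal B_\theta$ be the box of histories whose first $z$ is at position $\theta$. It has one pin. We will prove

$$\sum_\theta|\Lambda(\mathcal B_\theta)|\le\eta. \tag{1}$$

This suffices. Histories without $z$ do not depend on $a_r$, so (1) gives $|\langle\phi|E_r(\psi_T^a-\psi_T^{a'})\rangle|\le2\eta$. Take $\phi$ to be $\psi_T^a$ and then $\psi_T^{a'}$, evaluated at an independent copy of $\omega_r$. Averaging over that copy and subtracting gives the theorem.

First let $H$ be a $\{0,1\}$-valued function of the variables $f_u(0)$ that vanishes when they all do. By Lemma 2(i), Lemma 3 applies with $\Gamma=1$, $\delta=N^{-1/2}$ and $K=1$. Hence

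$$\sum_\theta|\Lambda(\mathcal B_\theta H)|\le16T^2n^2N^{-1/2}. \tag{2}$$

*Case (a).* Define $P_\tau=\{u:f_u(\tau)=1\text{ or }g_u(\tau)=1\}$. A blank letter leaves this set unchanged. If $w_\tau=v$, every parent $u$ of $v$ has $f_u(\tau-1)=g_u(\tau)=1$, and the variables of nodes outside $\{v\}\cup\mathrm{pa}(v)$ do not change. Thus $P_{\tau-1}$ and $P_\tau$ both contain $\mathrm{pa}(v)$, and they differ at most at $v$. Every history therefore plays the reversible pebble game.

Put $K=\rho_W-2$. Let $R(P)=1$ if $P$ is reachable from the empty graph with at most $K$ pebbles, and let $R(P)=0$ otherwise. A similar indicator is used in algebraic proof complexity [14].

A set containing $\mathrm{pa}(z)$ has $R=0$, since otherwise $z$ could be reached with $\rho_W-1$ pebbles. So $R(P_{\theta-1})=0$ on $\mathcal B_\theta$, and on that box

$$1=\big(1-R(P_0)\big)+\sum_{\tau=1}^{\theta-1}\big(R(P_{\tau-1})-R(P_\tau)\big). \tag{3}$$

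Each term of (3) concerns a single moment of the history. The first term is covered by (2).

For a later term, pin $w_\tau=v$ with $v\ne z$, and write $P=P_{\tau-1}$. If $|P|<K$, the move stays within the pebble budget and is reversible, so the term is zero. Since $g_v(\tau)=0$, the term equals $H_0+f_v(\tau)H_1$, where

$$\begin{aligned}H_0&=\mathbf 1_{|P|\ge K}\,\big(R(P)-R(P\setminus\{v\})\big),\\ H_1&=\mathbf 1_{|P|\ge K}\,\big(R(P\setminus\{v\})-R(P\cup\{v\})\big).\end{aligned}$$

These are functions of the at most $2n$ variables at time $\tau-1$, and they vanish unless at least $K$ of those variables are one. Taking the geometric mean of the two bounds in Lemma 2, we may apply Lemma 3 with $\Gamma=D^{3/4}$ and $\delta=N^{-1/4}$.

There are at most $T^2n/2$ triples $(\theta,\tau,v)$. After $f_v(\tau)$ is split into boxes, each triple needs at most $2Tn$ applications of Lemma 3, each with at most three pins. Since $D\le N^{K/4}$ and $K\ge1$, their total is at most

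$$16T^3n^2D^{3/4}\big(8Tn^2N^{-1/4}\big)^K\le16Z^5\big(8Z^3N^{-1/16}\big)^K\le128Z^8N^{-1/16}.$$

Adding (2) proves (1).

*Case (b).* Only Lemma 2(i) is now available, so we use the sets $P_\tau=\{u:f_u(\tau)=1\}$. We inspect a few of them, chosen by a bisection modeled on Bennett's recursion [3].

For node sets $P,P'$, consider reversible pebblings from $P$ to $P\cup P'$ that keep $P$ pebbled throughout. Let $\kappa(P,P')$ be the least possible peak number of pebbles outside $P\cup P'$. Then

$$\kappa(P,P'')\le|P'|+\max\{\kappa(P,P'),\kappa(P',P'')\}. \tag{4}$$

To see this, first pebble $P'$ from $P$. Next pebble $P''$ from $P'$ while holding $P$. Finally reverse the first stage while holding $P''$. Moves on held nodes are skipped.

If $w_\tau=v$, then $\mathrm{pa}(v)\subseteq P_{\tau-1}$ and $P_\tau\subseteq P_{\tau-1}\cup\{v\}$. A blank letter changes nothing. Hence $\kappa(P_{\tau-1},P_\tau)=0$ always.

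Histories with $P_0\ne\emptyset$ are covered by (2). For any other history in $\mathcal B_\theta$, bisect the interval $[0,\theta-1]$ repeatedly until it has length one. Each time, keep the half whose endpoint sets have the larger $\kappa$, taking the left half in a tie. Since $\mathrm{pa}(z)\subseteq P_{\theta-1}$, inequality (4) gives

$$\rho_W-1\le|P_{\theta-1}|+\kappa(\emptyset,P_{\theta-1})\le|P_{\theta-1}|+\sum_{\text{midpoints }\tau}|P_\tau| .$$

Fix $\theta$ and the final interval, in at most $T^2$ ways. This fixes the inspected times, of which there are at most $\lambda$, counting $0$ and $\theta-1$. Let $H$ indicate that $P_0=\emptyset$, that the bisection ends in this interval, and that the inspected sets have total size at least $\rho_W-1$. By the last display, the third condition excludes no history.

The function $H$ has at most $\lambda n$ variables. A box forcing $j$ of them forces at least $j/\lambda$ at one time. So Lemma 3 applies with $\Gamma=D^{1/2}$ and $\delta=N^{-1/(2\lambda)}$. The hypotheses give $4\lambda Tn^2\le N^{1/(4\lambda)}$, and the total is at most

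$$4T^2D^{1/2}N^{-(\rho_W-1)/(4\lambda)}\le4T^2D^{-1/2}\le4T^2N^{-1/2}.$$

Adding (2) again proves (1). ∎

## VI. Classical Simulation

Call $v\in W$ an *entry node* if it has no parent in $W$. Let $q_W$ be the total query weight on entry nodes. That is, $q_W$ is the sum of $\mathbb E\|Q_{r,v}\psi_{\tau-1}\|^2$ over all steps $\tau$, indices $r$ and entry nodes $v$.

**Theorem 3.** *Let the outcomes $a_r$ be independent, with any known distributions. For every algorithm starved on $W$, there is a randomized classical algorithm with the following properties.*

- *It reads at most $T$ outcomes, and at most $q_W+TZ^{-3}$ in expectation.*
- *The joint law of $a$ and its output is within total variation distance $Z^{-3}$ of that of the quantum algorithm on the random locked network.*

The simulator tracks the set of blocks on which the state depends, as in the compressed oracle method [15]. It updates this set one step at a time, as in the sampler of Bravyi, Gosset and Liu [16]. We count only its reads and not its running time.

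*Proof.* Regard states as functions of all the blocks, with squared norm averaged over the blocks. The $E_r$ are then commuting orthogonal projectors. For a set $S$ of indices, put

$$E^S=\prod_{r\in S}(I-E_r)\prod_{r\notin S}E_r .$$

These projectors are mutually orthogonal and sum to $I$. For $i=(r,v)$, define the probability distributions

$$\mu_\tau(i,S)=\|Q_iE^S\psi_{\tau-1}\|^2,\qquad\mu'_\tau(i,S)=\|Q_iE^SO\psi_{\tau-1}\|^2 .$$

Define $\mu_{\rm out}(i,S)$ likewise from $\psi_T$, with $i$ ranging over the results of the final measurement. Its marginal on $i$ is the output law of the quantum algorithm.

Each of these distributions $\mu$ depends on $a$. Let $\tilde\mu(i,S)$ be the average of $\mu(i,S)$ over the outcomes outside $S$. It can be computed from the outcomes in $S$.

*The weights $\tilde\mu$ are accurate.* For two families of vectors, each of total squared norm at most one, Cauchy–Schwarz gives

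$$\sum_j\big|\|\alpha_j\|^2-\|\beta_j\|^2\big|\le2\Big(\sum_j\|\alpha_j-\beta_j\|^2\Big)^{1/2}. \tag{5}$$

Theorem 2 also applies to $O\psi_{\tau-1}$, because $V_\tau$ is a fixed isometry. Together with (5), it shows that changing $a_r$ changes the weights $\mu(i,S)$ with $r\notin S$ by at most $4\sqrt\eta$ in total.

For each fixed $S$, resample the outcomes outside $S$ one at a time. By independence, the step at $r$ compares $a$ with a copy in which only $a_r$ is resampled, and the law of this pair does not depend on $S$. Summing over $i$, $S$ and $r\notin S$ yields

$$\mathbb E_a\|\mu-\tilde\mu\|_1\le4M\sqrt\eta . \tag{6}$$

The simulator is as follows. When all relevant weights vanish, it chooses arbitrarily.

> **Algorithm 1.** Start with $S=\emptyset$. For $\tau=1,\dots,T$:
> 1. Draw $i=(r,v)$ with probability proportional to $\tilde\mu_\tau(i,S)$.
> 2. If $v$ is an entry node, read $a_r$. Then replace $S$ by $S\setminus\{r\}$ or $S\cup\{r\}$, with probabilities proportional to $\tilde\mu'_\tau(i,\cdot)$.
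>
> Finally, output $i$ with probability proportional to $\tilde\mu_{\rm out}(i,S)$.

An index enters $S$ only when its outcome is read, so every weight that the simulator needs is available to it.

*Each step is accurate.* Suppose that a set is partitioned into cells. Choose a cell with its $\mu$-probability, and then a point in it with probability proportional to $\tilde\mu$. On a cell $c$, the $\ell_1$ distance of the result from $\mu$ is at most

$$|\mu(c)-\tilde\mu(c)|+\sum_{x\in c}|\mu(x)-\tilde\mu(x)| .$$

The total distance is therefore at most $2\|\mu-\tilde\mu\|_1$.

Step 1 and the final draw have this form, with cells given by $S$. The cell masses are correct because $\psi_0$ is constant, and because each $V_\tau$ is an isometry commuting with $E^S$.

Step 2 at an entry node also has this form, with cells given by $i$ and $S\setminus\{r\}$. Indeed, $Q_iO$ is unitary on the range of $Q_i$ and commutes with $E_{r'}$ for every $r'\ne r$. So $\mu_\tau$ and $\mu'_\tau$ give these cells equal mass.

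At the remaining nodes $S$ is left unchanged, and we must compare $\mu_\tau$ with $\mu'_\tau$. If $v\notin W$, then $Q_iO$ commutes with $E_r$. If $v$ has a parent in $W$, Lemma 1 gives $\|\Delta_{r,v}E_r\|\le2N^{-1/2}$, and the adjoint has the same norm. In either case $\|[E_r,Q_iO]\|\le4N^{-1/2}$. Hence

$$\sum_S\big\|[E^S,Q_iO]\psi_{\tau-1}\big\|^2=2\big\|[E_r,Q_iO]Q_i\psi_{\tau-1}\big\|^2\le\frac{32}N\|Q_i\psi_{\tau-1}\|^2 .$$

By (5), these nodes together contribute an $\ell_1$ error of at most $12N^{-1/2}$ per query.

*The errors add.* Stochastic maps do not increase $\ell_1$ distance. By (6), the total variation error at any stage, averaged over $a$, is at most

$$(2T+1)\,4M\sqrt\eta+6TN^{-1/2}\le18TM\sqrt\eta\le216Z^6N^{-1/32}\le Z^{-3}.$$

In particular, the probability of a read at step $\tau$ exceeds the corresponding query weight by at most $Z^{-3}$. ∎

## VII. Complexity of Inference

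We now give the main result.

**Theorem 4.** *Let $b$ be sufficiently large, let $p\le1/64$, and let $n,1/p\le2^{b/1000}$. Suppose that a quantum algorithm solves the inference problem on $G$ with $T$ queries.*

*(i) If it has memory $s\le(\rho-2)b/5$, then $T\ge1/(8p)$.*

*(ii) If $G$ is a path and it has memory $s\le(\log_2n-3)b/5$, then $T\ge n/(20p)$.*

*(iii) If it has $s\le\dfrac{(\rho-1)b}{5\log_2(1/p)}$ qubits and free classical memory, and $n,1/p\le2^{\sqrt b/10}$, then $T\ge1/(8p)$.*

*Proof.* Let $M$ be the largest power of two not exceeding $1/p$. Then $M\ge64$, $M>1/(2p)$ and $\ell\ge0.999b$. In particular $nM\le Z$. We may assume $T\ge1$.

Take a locked network with uniform labels at all nodes other than $z$. Let the outcomes be independent, with $a_r=1$ with probability $1/M$ and $a_r=0$ otherwise. The evidence is that the last bit of $X_z$ is 1, and the query variable is $X_z$.

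With probability $(1-1/M)^{M-1}>0.367$, exactly one outcome is 1. In that case $P(e)=1/M\ge p$, and the posterior is concentrated on the corresponding index. So the algorithm outputs an index $r$ with $a_r=1$ with probability above $0.33$. Fix its advance random choices so that this remains true.

A classical algorithm that reads $q$ outcomes in expectation finds such an index with probability at most $(q+1)/M$. Consequently, any simulator supplied by Theorem 3 must have

$$q\ge(0.33-Z^{-3})M-1\ge0.3M. \tag{7}$$

For (i) and (iii), suppose that $T<1/(8p)<M/4$, and let $W$ be the whole graph. The algorithm is then starved; in (iii) we use $\lambda\le\log_2M\le\log_2(1/p)$. Its simulator has $q\le T<M/4$, contradicting (7).

For (ii), suppose that $T<n/(20p)<nM/10$. The query weights of all nodes, averaged over the network, sum to $T$. So some node $j\le\lceil n/2\rceil$ has weight at most $2T/n<M/5$. Take $W=\{j,\dots,n\}$, whose only entry node is $j$. Since $\rho_W\ge\log_2n-1$, the algorithm is starved on $W$.

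Apply Theorem 3 for each value of the labels outside $W$, and let the simulator draw those labels itself. Then $q\le M/5+TZ^{-3}<0.3M$, again contradicting (7). ∎

Table I collects the bounds. For a fixed graph and large $b$, the exponent of $1/p$ drops from $1$ to $1/2$ between memory roughly $\rho b/5$ and roughly $\rho b$. Since the memory includes the query registers, the lower bounds are informative when $\rho$ is large compared with the indegree.

| Graph | Storage | Queries |
|---|---|---|
| any | memory $(\rho+1)b+O(\log(n/p))$ | $O(L/\sqrt p)$ |
| any | memory at most $(\rho-2)b/5$ | $\Omega(1/p)$ |
| any | at most $(\rho-1)b/(5\log_2(1/p))$ qubits, free classical memory | $\Omega(1/p)$ |
| path | memory $O(b\log n)$ | $O(n^{\log_23}/\sqrt p)$ |
| path | memory at most $(\log_2n-3)b/5$ | $\Omega(n/p)$ |
| path | $O(b)$ classical bits | $O(n/p)$ |

*Table I. The cost of inference, within the parameter ranges of Theorem 4.*

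**Stochastic updates in place.** Suppose that some encoding holds the state of a $b$-bit Markov chain in $s$ qubits, is prepared and updated by unitary circuits with $o(p^{-1/2})$ queries per step, and is read by a fixed measurement. Amplitude amplification would solve the instances above with memory $s+O(b)$ and $o(n/p)$ queries. By the proof of part (ii), $s=\Omega(b\log n)$. So there is no efficient black-box encoding of the kind sought in [1] whose size is independent of the length of the chain.

**One register per node.** There are graphs of indegree two with at most $n$ nodes that need $\Omega(n/\log n)$ pebbles even when pebbles may be removed freely [17]. Restricting to the ancestors of the hardest node and adding a common source puts them in our form. For $p=n^{-3}$ and large $b$, the method of [1] uses $O(nb)$ qubits and $O(n^{5/2})$ queries. By part (iii), any algorithm with fewer than $n^3/8$ queries needs $\Omega(nb/\log^2n)$ qubits, whatever its classical memory.

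**Free classical memory.** The logarithm in part (iii) cannot be removed in general. On a path with $n=p^{-1/10}$ nodes, $\rho=\Theta(\log(1/p))$. Measurement-based uncomputation [6] evaluates this path coherently with $O(b)$ qubits and $O(n^2)$ queries, so the speedup survives.

**Estimating the evidence.** Theorem 3 also removes the speedup of amplitude estimation. Let the outcomes be uniform bits. After reading at most $M/2$ of them, a classical algorithm still has a binomial uncertainty of order $M^{-1/2}$ in $P(e)$. A starved algorithm therefore needs $\Omega(\epsilon^{-2})$ queries for additive accuracy $\epsilon=cM^{-1/2}$, where $c$ is a small constant. With enough memory, $O(\epsilon^{-1})$ evaluations suffice [2].

## VIII. Conclusion

The memory needed for a square-root speedup in black-box inference is set by the reversible pebbling number of the network. An algorithm that stays a constant factor below this threshold, however it encodes, measures or erases, learns about the outcomes no faster than a classical algorithm that reads them one by one. On Markov chains it is no faster than rejection sampling.

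Three questions remain. We have not optimized the constant $1/5$, and the exact location of the threshold is unknown. Above the threshold, we do not know the best dependence of the running time on the graph. Finally, Theorem 3 assumes independent outcomes, as is natural for sampling, and it is open whether the simulation extends to arbitrary correlated inputs.
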